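# Submodular Optimization with a Routing Cost Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms for maximizing a monotone submodular function under a routing budget see the network only through an oracle that estimates tour lengths. Zhang and Vorobeychik (2016) analyzed such an algorithm for oracles that are α-submodular and accurate within a factor ψ. It competes with the optimum for a budget that is smaller by a factor of up to $\psi K/\alpha$, where $K$ bounds the number of stops on a feasible route. We determine how far this factor can be reduced. Consider closed tours from a depot in an undirected network, with cost curvature at most κ and with $\psi\ge3$. The least factor at which polynomially many value queries yield a fixed fraction $\rho\le1-1/e$ of the optimum is
$$\Theta\Big(\psi\min\Big\{K,\ \sqrt{K/\alpha},\ \tfrac1{1-\kappa}\Big\}\Big).$$
The lower bound holds on trees, for the objective that counts stops. In particular, an exactly submodular 3-approximation of tour length on a tree can force a loss of $\Omega(\sqrt K)$, although an exact oracle reveals the whole metric.

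## Introduction

A planner who chooses sensing locations or households to visit must also pay for the route among them. A convenient design treats route planning as a subroutine, which receives a set of stops and reports an estimated cost. The generalized cost-benefit (GCB) algorithm of Zhang and Vorobeychik (2016) works this way. It obtains a $\frac12(1-1/e)$ fraction of the best value available with budget $B/\sigma$, where
$$\sigma=\frac{\psi K}{\alpha\,(1+\alpha^2(K-1)(1-\kappa))}.$$
When travel dominates the cost, κ is close to 1 and σ grows linearly with the number of stops.

We ask how much of this loss is unavoidable for algorithms that use the same information. Known oracle lower bounds do not answer the question, because their cost functions are not tour lengths. Tour lengths also seem difficult to conceal. They are determined by their values on singletons and pairs. Moreover, if the estimate is submodular, then submodular minimization can search all subsets of a query for an unusually cheap one.

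We construct a weighted tree whose tour lengths can nevertheless be concealed. It has a submodular 3-approximation which, on almost every set of each size, depends only on that size. We also give an algorithm that matches the resulting lower bound. The table shows the budget factors up to constants.

| Setting | Budget factor σ |
|---|---|
| Guarantee of GCB | $\psi\min\{K/\alpha,\ 1/(\alpha^3(1-\kappa))\}$ |
| Optimum for general α-submodular costs | $\psi\min\{K/\alpha,\ 1/(\alpha^2(1-\kappa))\}$ |
| Optimum for routing costs | $\psi\min\{K,\ \sqrt{K/\alpha},\ 1/(1-\kappa)\}$ |

Optimality is among algorithms that make polynomially many value queries to the cost oracle. The lower bound in the second row assumes that $K$ and $1/(\alpha(1-\kappa))$ exceed a constant. The one in the third row assumes $\psi\ge3$.

Our contributions are:

1. a lower bound for routing costs on trees, valid for every α when $\psi\ge3$, and for every fixed $\psi>1$ when α is sufficiently small;
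2. a deterministic polynomial-time algorithm that matches it for closed tours on every undirected network, with value ratio $1-1/e$;
3. corresponding bounds for general costs, which show that the improvement from $K$ to $\sqrt K$ depends on the routing structure.

## Related Work

Iyer and Bilmes (2013) studied submodular maximization under an exactly known submodular cost. Their bounds are of order $\sqrt n$ up to logarithms, with refinements for curvature. Zhang and Vorobeychik (2016) introduced the approximate, α-submodular cost oracles considered here. Qian et al. (2017) and Bian et al. (2020) gave evolutionary algorithms for this model, with budget factors of the same form as that of GCB.

Like the lower bound of Iyer and Bilmes, ours follows the hidden-set method of Goemans et al. (2009) and Svitkina and Fleischer (2011). Our result for general costs is a direct adaptation of their constructions. Horel and Singer (2016) use multiplicative error to hide a submodular objective, but their erroneous oracle is not submodular. The new ingredient here is an instance in which the true cost is a tour length and the erroneous oracle is itself submodular.

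Our algorithm combines tour splitting (Frederickson, Hecht, and Kim 1978) with a price update in the style of Blackwell (1956). El Halabi and Jegelka (2020) previously used marginal costs along an ordering as approximate subgradients of a weakly submodular function.

When the network is given explicitly, polylogarithmic guarantees are known (Calinescu and Zelikovsky 2005; Chekuri and Pál 2005); see Rohwedder (2026) for recent work. Our algorithm does not improve on these, and our lower bound shows that they cannot be carried over to the oracle model. Böhm et al. (2023) address the different question of whether a good submodular estimate exists. They show that the best accuracy is $\Theta(\log n)$ in the worst case.

## Problem Statement

Let $V$ be a set of $n$ customers and $f:2^V\to\mathbb R_{\ge0}$ a monotone submodular objective. For a set function $g$, write $g(v|S)=g(S\cup v)-g(S)$. Given a monotone cost $c$ with $c(\emptyset)=0$ and a budget $B>0$, we wish to attain
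$$\mathrm{OPT}(B)=\max\{f(S):c(S)\le B\}.$$

A *routing cost* comes from an undirected network with nonnegative edge lengths, whose nodes include the customers and a depot $o$. Here $c(S)$ is the length of a shortest closed walk through $S\cup o$, plus visit costs $\sum_{v\in S}c_v$ with $c_v\ge0$. Put $c_o=0$, and for $u\ne v$ let $d(u,v)$ be the network distance plus $(c_u+c_v)/2$. Then $d$ satisfies the triangle inequality, $d(o,v)=c(v)/2$, and $c(S)$ is the $d$-length of a shortest tour of $S\cup o$. Routing costs are subadditive, and on trees they are submodular.

**Definition 1.** For $0<\alpha\le1$, a monotone function $g$ is *α-submodular* if $g(v|S)\ge\alpha\,g(v|T)$ whenever $S\subseteq T$ and $v\notin T$.

**Definition 2.** An instance has *parameters* $(K,\alpha,\psi,\kappa)$, with $K,\psi\ge1$ and $0\le\kappa\le1$, if:

- every set of cost at most $B$ has at most $K$ elements;
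- $c(v|V\setminus v)\ge(1-\kappa)c(v)$ for every $v$;
- the cost is accessible only through the values of a monotone α-submodular function $\hat c$ with $c\le\hat c\le\psi c$.

An algorithm is given $B$, the parameters, and value oracles for $f$ and $\hat c$. The cost oracle returns a number, not a route.

**Definition 3.** For $0<\rho\le1\le\sigma$, an algorithm *achieves* $(\rho,\sigma)$ on a class of instances if, on each of them and with probability at least $1/2$, it returns $X$ with $c(X)\le B$ and $f(X)\ge\rho\,\mathrm{OPT}(B/\sigma)$.

Throughout, with $1/0=\infty$, we write
$$\Gamma=\min\{K,\ \sqrt{K/\alpha},\ 1/(1-\kappa)\}.$$

## Core-and-Greedy Algorithm

GCB adds one customer at a time, so it can overlook a group that is cheap only when visited together. Algorithm 1 first ignores the objective and collects groups of small average cost into a core $U$. It then adds a few more customers greedily. We will show that the entire core is affordable, and that every sufficiently cheap route has few stops outside it.

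> **Algorithm 1: Core-and-Greedy.**
>
> 1. Set $s:=\sqrt{K/\alpha}$, $\theta:=B/(4K)$, and $A:=\{v:\hat c(v)\le B/(4s)\}$. Set $U:=\emptyset$, $t:=0$, and $\lambda(v):=0$ for all $v$.
> 2. While $t<4ns^2$ and $U\ne A$:
>    - List $A\setminus U$ as $v_1,v_2,\dots$ in nonincreasing order of λ. Compute the prices $y(v_i):=\hat c(v_i|U\cup\{v_1,\dots,v_{i-1}\})$.
>    - If $y(v_1)+\dots+y(v_i)\le\theta i$ for some $i\ge1$, add $v_1,\dots,v_i$ to $U$, and reset λ and $t$ to zero.
>    - Otherwise set $\lambda(v):=\max\{0,\lambda(v)+\theta-y(v)\}$ for all $v\in A\setminus U$, and increase $t$ by one.
> 3. Set $X:=U$. Repeat $\lfloor2s\rfloor$ times, or until $X=A$: add to $X$ a customer $v\in A\setminus X$ maximizing $f(v|X)$. Return $X$.

## Theoretical Analysis

### Upper Bound for Routing Costs

We use two classical facts about monotone submodular maximization. The greedy rule has ratio $1-1/e$ under a cardinality constraint (Nemhauser, Wolsey, and Fisher 1978). A deterministic polynomial-time algorithm has the same ratio under a knapsack constraint (Sviridenko 2004).

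**Lemma 1.** *If $c$ is a routing cost, the final core satisfies $c(U)\le B/2$.*

*Proof.* Cut an optimal tour of $U$ into at most $1+2c(U)/B$ arcs of $d$-length at most $B/2$. Every customer in $A$ is within distance $B/8$ of the depot, so the customers on one arc form a feasible set. Hence $|U|\le K(1+2c(U)/B)$. The rule for enlarging $U$ maintains $\hat c(U)\le\theta|U|$. Therefore
$$c(U)\le\theta|U|\le B/4+c(U)/2.\qquad\square$$

**Lemma 2.** *If $\hat c(O)\le B/(4s)$, then $O\subseteq A$ and the final core satisfies $|O\setminus U|\le2s$.*

*Proof.* Monotonicity gives $O\subseteq A$. We may assume $U\ne A$. Consider the last $t\ge4ns^2$ rounds, during which $U$ does not change.

By α-submodularity, the price of $v\in O\setminus U$ is at most $1/\alpha$ times its marginal $\hat c$-cost over the earlier members of $O\setminus U$. Summing, in every round,
$$\sum_{v\in O\setminus U}y(v)\le\hat c(O\setminus U)/\alpha\le B/(4s\alpha)=\theta s.\tag{1}$$
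Likewise, $0\le y(v)\le\hat c(v)/\alpha\le\theta s$ for all $v\in A\setminus U$.

In these rounds every prefix has average price above θ. Since λ is nonnegative and nonincreasing along the list, summation by parts gives $\sum_v\lambda(v)(\theta-y(v))\le0$. So each round increases $\|\lambda\|_2^2$ by at most $\sum_v(\theta-y(v))^2\le n\theta^2s^2$. At the end,
$$\lambda(v)\le\theta s\sqrt{nt}\le t\theta/2.$$
Also, $\lambda(v)$ is at least the sum of $\theta-y(v)$ over these rounds. Thus every $v\in A\setminus U$ has average price at least $\theta/2$. Averaging (1) proves the claim. □

**Theorem 1.** *For routing costs with any parameters $(K,\alpha,\psi,\kappa)$, a deterministic polynomial-time algorithm achieves $(1-1/e,\ 4\psi\Gamma)$.*

*Proof.* We may assume $K\le n$. Let $O$ be optimal for the budget $B/(4\psi\Gamma)$.

Suppose first that $\Gamma=s$. Then $s\le n$, so Algorithm 1 runs in polynomial time. By Lemma 1 and subadditivity, $c(X)\le B/2+2s\cdot B/(4s)=B$. By Lemma 2, $O\setminus U$ is a candidate solution for Step 3, so $f(X)\ge(1-1/e)f(O)$.

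Otherwise, run Sviridenko's algorithm under the constraint $\sum_{v\in X}\hat c(v)\le B$. Subadditivity makes its output feasible, so it suffices to show that $O$ meets this constraint. Clearly $\sum_{v\in O}c(v)\le Kc(O)$. Next, for every $u\in V\cup o$ other than $v$, a detour from $u$ shows that
$$(1-\kappa)c(v)\le c(v|V\setminus v)\le2d(u,v).$$
Take $u$ to be the successor of $v$ on an optimal tour of $O$, and sum. This gives $(1-\kappa)\sum_{v\in O}c(v)\le2c(O)$. Hence $\sum_{v\in O}\hat c(v)\le2\psi\Gamma c(O)\le B$. □

The theorem does not require the true cost to be α-submodular.

### Lower Bound for Routing Costs

We now build the tree to be concealed. Its edge lengths decay slowly with depth. The decay starts at rate $\Theta(1/\log n)$, which makes small random sets expensive. It then accelerates to a constant rate, which makes groups of neighboring leaves cheap.

Fix integers $q\ge1$ and $\mu\ge1000$. For an even integer $M\ge\mu$, put $J=3\mu M$ and $n=2^J$. For $j\ge1$, define
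$$m_j=\max\{\mu,\ M-\lfloor j/\mu\rfloor\},\quad w_1=\frac1M,\quad w_{j+1}=\Big(1-\frac1{m_j}\Big)w_j,\quad W_j=\sum_{i\ge j}w_i.$$
Lemma 5 in the appendix shows that
$$W_1\le1,\qquad W_{M/2}\ge1/6,\qquad W_{J-M}\le2^{-M}.\tag{2}$$

Take the complete binary tree of depth $J$. An edge entering depth $j<J$ has length $w_j/2$, and a leaf edge has length $W_J/2$. Assign the customers to leaves by a uniformly random bijection π. For $j\le J$, let $N_j(S)$ count the nodes at depth $j$ whose subtree meets $\pi(S)$. For $j>J$, let $N_j(S)=|S|$. A shortest tour of $S$ from the root has length
$$\tau(S)=\sum_{j\ge1}w_jN_j(S).$$
Our oracle will imitate the function
$$\phi(x)=\sum_{j\ge1}w_j\min\{x,2^j\},$$
which does not depend on π.

**Definition 4.** An *$(\alpha_0,\psi_0,\Lambda)$-mask* assigns to each π a monotone $\alpha_0$-submodular function $\hat\tau$ with $\hat\tau(\emptyset)=0$ and $\tau\le\hat\tau\le\psi_0\tau+\Lambda$, such that every fixed $S$ satisfies
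$$\Pr_\pi[\hat\tau(S)\ne\phi(|S|)]\le n^{-q-1}.$$

**Lemma 3.** *For every $q$, the following masks exist for all even $M\ge\mu$, where μ and Λ do not depend on $M$:*

*(a) a $(1,3,\Lambda)$-mask;*

*(b) an $(\varepsilon/20,\ 1+\varepsilon,\ \Lambda)$-mask for each $0<\varepsilon\le0.1$, with μ and Λ depending also on ε.*

The proof is in the appendix. It rests on the fact that, with high probability, no subset of a fixed query is unusually cheap.

**Theorem 2.** *For every $q$ there is $a>0$ with the following property. Let $(K,\alpha,\psi,\kappa)$ be any parameters with $\psi\ge3$. If a randomized algorithm makes at most $n^q$ cost queries and achieves $(\rho,\sigma)$ on routing instances with these parameters, then*
$$\sigma\ge a\rho\,\psi\Gamma.$$
*This holds even if the network is a tree and $f(S)=|S|$. For $0<\varepsilon\le0.1$, it also holds when $\psi\ge1+\varepsilon$ and $\alpha\le\varepsilon/20$, with $a$ depending on $q$ and ε.*

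*Proof.* Choose a mask from Lemma 3 with $\alpha_0\ge\alpha$ and $1<\psi_0\le\min\{3,\psi\}$. Enlarge Λ so that $\Lambda\ge2q+2$. Set
$$D=\frac{2\Lambda+9}{\psi_0-1},\qquad k=\Big\lfloor\frac\Gamma{D+2}\Big\rfloor,\qquad a=\frac1{120(D+2)^2},$$
and suppose that $\sigma<a\rho\psi\Gamma$.

If $k=0$, then $\sigma<\psi/2$. Take a star on which one random customer costs $1/\psi$ and all others cost 1. Let $\hat c(S)=|S|$ and $B=1/2$. The algorithm must identify the cheap customer, and it does so with probability at most $1/n$.

From now on, assume $k\ge1$, and take $M$ large with $2^{M/2}\ge k$.

*The network.* Let $R$ be the customers assigned to the $k$ leftmost leaves. These leaves share an ancestor at depth $J-M$, so (2) gives $\tau(R)\le1+k2^{-M}\le2$. Put
$$\beta=\begin{cases}1&\text{if }\alpha>1/3,\\ \max\{\alpha,1/k\}&\text{otherwise,}\end{cases}\qquad \nu=\frac1{\beta k},\qquad\gamma=\frac{\psi_0}\psi.$$
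Note that $1/k\le\nu\le1$ and $\gamma\le1$.

Join the depot to the root by a path of length $D/2$. Move the customers of $R$ to the point of this path at distance $\gamma D/2$ from the depot, and give each the visit cost $\gamma/k$. All other customers stay at their leaves, with visit cost ν. The network is a tree. Writing
$$F(S)=D+\tau(S\setminus R)+\nu|S\setminus R|,$$
its cost on nonempty sets is
$$c(S)=\frac{\gamma|S\cap R|}k+\begin{cases}\gamma D&\text{if }S\subseteq R,\\ F(S)&\text{otherwise.}\end{cases}$$
The functions τ and $\hat\tau$ continue to refer to the original assignment π. Let $B=\rho k/20$.

*The oracle.* Define
$$u(S)=\nu|S\setminus R|+\frac{|S\cap R|}k,\qquad \hat u(S)=\min\Big\{\nu|S|,\ \psi_0\nu|S\setminus R|+\frac{|S\cap R|}k+\Lambda\Big\}.$$
Set $\hat c(\emptyset)=0$, and otherwise $\hat c(S)=D+\hat\tau(S)+\hat u(S)$.

If $\beta=1$, then $\hat u(S)=\nu|S|$. Otherwise $\alpha\le\min\{\beta,1/3\}$, and the marginals of $\hat u$ lie in $[\beta\nu,\nu]$ for customers in $R$ and in $[\nu,3\nu]$ for the rest. Either way $\hat u$ is α-submodular, and hence so is $\hat c$.

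We have $u\le\hat u\le\psi_0u+\Lambda$, and so $c\le\hat c$. Since $\tau(R)+u(R)\le3$,
$$\hat c(S)\le D+2\Lambda+9+\psi_0\big(\tau(S\setminus R)+\nu|S\setminus R|\big)=\psi_0F(S).$$
For nonempty $S\subseteq R$, the right side is $\psi_0D\le\psi c(S)$. For all other sets,
$$\hat c(S)\le\psi_0c(S).\tag{3}$$
Thus $\hat c$ is a ψ-approximation.

*The remaining parameters.* Every marginal cost is at least the visit cost, so
$$\frac{c(v|V\setminus v)}{c(v)}\ge\min\Big\{\frac\nu{D+1+\nu},\ \frac{1/k}{D+1/k}\Big\}\ge\frac1{k(D+2)}\ge1-\kappa.$$
A feasible set has at most $k+B/\nu\le k+\beta k^2/20$ elements. As $k\le\Gamma/2$, we have $k\le K/2$ and $\beta k^2\le\max\{3\alpha k^2,k\}\le K$. So feasible sets have at most $K$ elements.

*Queries reveal nothing.* Fix a nonempty $S$. We have $\hat u(S)=\nu|S|$ whenever
$$|S\cap R|\le\max\{\Lambda,\ (1-1/\psi_0)|S|\}.$$
Let $z$ be the least integer exceeding this maximum. For large $M$,
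$$\Pr[|S\cap R|\ge z]\le\binom{|S|}z\Big(\frac kn\Big)^z\le\Big(\frac{ek}{(1-1/\psi_0)n}\Big)^z\le n^{-z/2}\le n^{-q-1}.$$
Consequently, except with probability $2n^{-q-1}$, the oracle's answer is
$$\hat c_0(S)=D+\phi(|S|)+\nu|S|.$$

Fix the algorithm's random bits and run it against $\hat c_0$, stopping it if it exceeds its query limit. Its queries and its output $X$ are then independent of π. Except with probability $4/n$, the functions $\hat c$ and $\hat c_0$ agree on all these sets, so the real run also returns $X$. If $X$ is nonempty, it lies inside $R$ with probability at most $k/n$.

Suppose neither exception occurs. If $|X|\ge\rho k$, then (3) and (2) give
$$c(X)\ge\phi(\rho k)/3\ge\rho k/18>B.$$
So $X$ is either infeasible or has value below $\rho k$. On the other hand, $k\ge\Gamma/(2(D+2))$ and our assumption on σ give
$$c(R)\le3(D+1)/\psi\le B/\sigma.$$
Hence $\mathrm{OPT}(B/\sigma)\ge k$. The success probability, averaged over π, is at most $(k+4)/n<1/2$, a contradiction. □

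The number of customers in these instances can be taken polynomial in $K$. Some restriction on ψ is needed. When $\psi=1$, the identity
$$d(u,v)=c(\{u,v\})-\tfrac12(c(u)+c(v))$$
recovers the metric, and algorithms for explicit networks apply.

### General Costs

Without the routing structure, the linear dependence on $K$ in the guarantee of GCB cannot be improved. The proof of the following result is in the appendix.

**Theorem 3.** *Consider instances with parameters $(K,\alpha,\psi,\kappa)$ in which $c$ is any α-submodular function. Let $\Delta=\min\{K,1/(\alpha(1-\kappa))\}$. A deterministic polynomial-time algorithm achieves $(1-1/e,\ \psi\Delta/\alpha)$. Conversely, if $\rho\Delta\ge16(q+1)$, every algorithm that achieves $(\rho,\sigma)$ with at most $n^q$ cost queries has*
$$\sigma\ge\frac{\rho}{8(2q+3)}\cdot\frac{\psi\Delta}\alpha.$$

## Conclusion

For closed tours in undirected networks and $\psi\ge3$, we have determined up to a constant the budget factor attainable with polynomially many queries to an approximate cost oracle. For fixed α and ψ, the linear loss in the guarantee of GCB can be replaced by a square root. It cannot be reduced further, even on trees. Better worst-case guarantees therefore need more information about the network, or stronger assumptions on the oracle.

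Our oracle is adversarial, and we make no claim that a particular heuristic such as nearest neighbor conceals as much. The constants in the lower bound are far too weak to predict behavior at practical sizes. The optimal factor remains open for $1<\psi<3$ when α is too large for the second part of Theorem 2.

## Appendix

### Building Blocks

We first collect some standard operations on set functions.

**Lemma 4.**

*(i) Nonnegative combinations of α-submodular functions are α-submodular.*

*(ii) If $g$ is α-submodular and $C$ is a constant, then $\min\{C,g\}$ is α-submodular.*

*(iii) Each marginal of $\min\{g,g'\}$ lies between the corresponding marginals of $g$ and $g'$.*

*(iv) (Edmonds 1970) If $g$ is monotone and submodular, so is $S\mapsto\min_{T\subseteq S}\{g(T)+|S\setminus T|\}$.*

*Proof.* Parts (i) and (iii) are immediate. For (ii), the marginal is $\min\{g(v|S),\max(0,C-g(S))\}$, and its second argument is nonincreasing in $S$.

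For (iv), letting $T$ range over all subsets of $V$ does not change the minimum, which proves monotonicity. If $T,T'$ are optimal for $S,S'$, use $T\cup T'$ for $S\cup S'$ and $T\cap T'$ for $S\cap S'$. Submodularity follows from that of $g$ and from
$$|(S\cup S')\setminus(T\cup T')|+|(S\cap S')\setminus(T\cap T')|\le|S\setminus T|+|S'\setminus T'|.\qquad\square$$

Next come the properties of the edge weights.

**Lemma 5.**

*(i) $\sum_{i\ge j}w_i/m_i=w_j$.*

*(ii) If $j\le i\le j+m_j$, then $w_j\le2.73\,w_i$.*

*(iii) The inequalities (2) hold.*

*Proof.* Part (i) telescopes, because $w_i/m_i=w_i-w_{i+1}$ and $w_i\to0$.

For (ii), if $j\le h<j+m_j$, then $m_h\ge m_j-m_j/\mu-1\ge0.998m_j$. Hence
$$w_h/w_{h+1}=1+1/(m_h-1)\le\exp(1/(0.997m_j)).$$
A product of at most $m_j$ such factors is at most $e^{1/0.997}<2.73$.

For (iii), part (i) and $m_i\le M$ give $W_1\le Mw_1=1$. Part (ii) and $m_1=M$ give $W_{M/2}\ge(M/2)w_1/2.73\ge1/6$. Finally, $m_j=\mu$ for $j\ge\mu M$, so
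$$W_{J-M}\le W_{2\mu M}=\mu w_{2\mu M}\le\mu w_1(1-1/\mu)^{\mu M}\le2^{-M}.\qquad\square$$

The last building block bounds all subsets of a query at once. Put
$$Y_H(T)=\sum_{i=1}^HN_i(T),\qquad\ell=(q+2)J.$$

**Lemma 6.** *Fix $j<J$ and a set $S$ with $|S|\le2^j$. With probability at least $1-2^{-\ell}$, every $T\subseteq S$ satisfies*
$$Y_{j+m_j}(T)+\ell\ge0.98\,m_j|T|.$$

*Proof.* Write $m=m_j$ and $H=j+m$. Fix a sequence $v_1,\dots,v_t$ of distinct members of $S$. Let $p_i$ be the depth of the lowest common ancestor of $\pi(v_{i-1})$ and $\pi(v_i)$, capped at $H$. Set
$$Z=Ht-\sum_{i=2}^tp_i.$$
If the sequence lists the leaves of a set $T$ from left to right, then $Z=Y_H(T)$.

Given the positions of $v_1,\dots,v_{i-1}$, the leaf $\pi(v_i)$ is uniform among at least $n/2$ leaves. The conditional probability that $p_i\ge p$ is therefore at most $2^{1-p}$. It follows that the conditional expectation of $2^{1.01p_i}$ is at most
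$$\sum_{p=0}^H2^{1+0.01p}\le2^{9+0.01H}.$$
Multiplying these bounds gives $\mathbb E[2^{-1.01Z}]\le2^{(9-H)t}$. By Markov's inequality,
$$\Pr[Z<0.98mt-\ell]\le2^{(0.99m+9-H)t-\ell}.$$
There are at most $2^{jt}$ sequences of length $t$. Since $m\ge1000$, their total failure probability is at most $2^{(9-0.01m)t-\ell}\le2^{-t-\ell}$. Summing over $t\ge1$ proves the lemma. □

### Proof of Lemma 3

**Part (a).** Take any fixed $\mu\ge1000$. For $j\ge1$, define
$$Q_j(S)=\min_{T\subseteq S}\left\{\frac{Y_{j+m_j}(T)+\ell\cdot\mathbf 1[T\ne\emptyset]}{0.98\,m_j}+|S\setminus T|\right\},$$
and let
$$\hat\tau(S)=\sum_{j\ge1}w_j\min\{2^j,Q_j(S)\}.$$
Each $N_i$ is a coverage function. By Lemma 4, $Q_j$ and $\hat\tau$ are monotone and submodular, and they vanish on the empty set.

*Lower estimate.* Since $N_i(T)$ is nondecreasing in $i$, we have $Y_{j+m_j}(T)\ge m_jN_j(T)$. Also, $N_j(S)\le N_j(T)+|S\setminus T|$. Together with the choice $T=\emptyset$, this gives
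$$N_j(S)\le Q_j(S)\le|S|.\tag{4}$$
As $N_j(S)\le2^j$, we obtain $\hat\tau\ge\tau$.

*Upper estimate.* Choosing $T=S$ gives
$$\sum_jw_jQ_j(S)\le\frac1{0.98}\sum_j\frac{w_j}{m_j}\Big(\ell+\sum_{i\le j+m_j}N_i(S)\Big).$$
For a given $i$, let $j_0$ be the least index with $j_0+m_{j_0}\ge i$. Then $j_0\le i$. By Lemma 5, the coefficient of $N_i(S)$ is at most $w_{j_0}/0.98\le3w_i$. The constant term is $\ell w_1/0.98\le4\mu(q+2)$. Therefore
$$\hat\tau(S)\le\sum_jw_jQ_j(S)\le3\tau(S)+4\mu(q+2).\tag{5}$$

*Concealment.* Fix $S$. For $j\ge J$, (4) gives $Q_j(S)=|S|$. For $j<J$, fix a subset $S_j\subseteq S$ of size $\min\{|S|,2^j\}$, independently of π. By Lemma 6, $Q_j(S_j)=|S_j|$ except with probability $2^{-\ell}$. Monotonicity and (4) then give
$$\min\{2^j,Q_j(S)\}=\min\{2^j,|S|\}.$$
Thus $\hat\tau(S)=\phi(|S|)$ except with probability $J2^{-\ell}\le n^{-q-1}$.

**Part (b).** Put $\eta=\varepsilon/10$, and choose $\mu\ge1000$ with $\eta\mu\ge2\log_2(2e/\eta)$. Let $h_j=\lceil\eta m_j\rceil$, so that $h_j\le2\eta m_j\le0.02m_j$. Define
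$$Q_j'=\min\{Q_j,\ \eta Q_j+N_{j+h_j}+2\ell/h_j\},\qquad\hat\tau=\sum_jw_j\min\{2^j,Q_j'\}.$$
Inequality (4) holds for $Q'_j$ as well, so $\hat\tau\ge\tau$ and $\hat\tau(\emptyset)=0$.

*Marginals.* We claim that $N_{j+h_j}(v|S)\le Q_j(v|S)$. Suppose the left side is 1, and let $T$ be optimal in the definition of $Q_j(S\cup v)$. If $v\notin T$, deleting $v$ saves 1. If $v\in T$, deleting it lowers $N_i(T)$ for every $i\ge j+h_j$. This saves at least $(m_j-h_j)/(0.98m_j)\ge1$, and the claim follows.

By Lemma 4(iii),
$$\eta Q_j(v|S)\le Q_j'(v|S)\le(1+\eta)Q_j(v|S).$$
Since $Q_j$ is submodular, $Q'_j$ and $\hat\tau$ are $\eta/(1+\eta)$-submodular. This ratio is at least $\varepsilon/20$.

*Upper estimate.* With $N_0=0$, we have
$$\tau=\sum_i(N_i-N_{i-1})W_i,\qquad\sum_jw_jN_{j+h_j}=\sum_i(N_i-N_{i-1})\sum_{j:\,j+h_j\ge i}w_j.$$
For a given $i$, let $j$ be the least index in the inner sum, which is then at most $W_j$. Lemma 5(ii) gives $W_j\ge m_jw_j/3$, so
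$$W_j-W_i\le h_jw_j\le6\eta W_j.$$
Hence $W_j\le(1+7\eta)W_i$. Combining this with (5) and Lemma 5(i),
$$\hat\tau\le(1+10\eta)\tau+(4\eta+6/\eta)\mu(q+2).$$

*Concealment.* For $j<J$, expose the leaves of $S_j$ one at a time. Each shares its node at depth $j+h_j$ with an earlier leaf with conditional probability at most $2^{1-h_j}$; if $j+h_j\ge J$, this never happens. Let $z$ be the least integer exceeding $\eta|S_j|+2\ell/h_j$. The probability of at least $z$ such collisions is at most
$$\binom{|S_j|}z2^{(1-h_j)z}\le(2e/\eta)^z2^{-h_jz}\le2^{-h_jz/2}\le2^{-\ell}.$$
If there are fewer collisions and Lemma 6 holds for $S_j$, then $Q'_j(S_j)=|S_j|$. As in part (a), $\hat\tau(S)=\phi(|S|)$ except with probability $2J2^{-\ell}\le n^{-q-1}$. □

### Proof of Theorem 3

By α-submodularity, for $v\notin S$,
$$\alpha(1-\kappa)c(v)\le c(v|S)\le c(v)/\alpha.$$
So every $X$ with $\sum_{v\in X}\hat c(v)\le\alpha B$ is feasible. Moreover, every feasible $O$ satisfies $\sum_{v\in O}\hat c(v)\le\psi\Delta\,c(O)$. Sviridenko's algorithm with capacity $\alpha B$ gives the upper bound.

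For the lower bound, let $k=\lfloor\Delta/2\rfloor\ge\Delta/4$ and $r=2q+2$, so that $\rho k\ge2r$. Take an even $n\ge k^4$ and a uniformly random $k$-set $R$, and let $f(S)=|S|$. Let $\chi_b$ be the continuous function with $\chi_b(0)=0$, slope 1 up to $b$, and slope $1/\alpha$ afterwards. Define
$$g(S)=\min\{k,\ |S\setminus R|+\min(|S\cap R|,r)\},\qquad\hat c(S)=\chi_r(g(S))+\chi_{n/2}(|S|)/k,$$
$$c(S)=\hat c(S)/\psi+(1-1/\psi)\,\hat c(S\setminus R),\qquad B=\chi_r(\rho k).$$

The function $g$ is monotone and submodular, and composing with $\chi_b$ multiplies marginals by factors in $[1,1/\alpha]$. Hence $\hat c$ and $c$ are α-submodular. Clearly $c\le\hat c\le\psi c$.

Every singleton has $\hat c(v)=1+1/k$, and $\hat c(v|T)\ge1/(\alpha k)$ whenever $v\notin T$ and $|T|\ge n/2$. Therefore
$$c(v|V\setminus v)/c(v)\ge1/(\alpha(k+1))\ge1-\kappa.$$
If $|S\setminus R|\ge\rho k$, then $c(S)\ge\hat c(S\setminus R)>B$. In particular, feasible sets have at most $2k\le K$ elements, so the instance has the required parameters.

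For a fixed $S$, choose a fixed subset of size $\min\{k,|S|\}$. It meets $R$ in more than $r$ elements with probability at most $(k^2/n)^r\le n^{-q-1}$. Otherwise $g(S)=\min\{k,|S|\}$.

As in Theorem 2, fix the algorithm's random bits. Except with probability $1/n$, it returns a set $X$ determined independently of $R$. If $|X|\ge\rho k$, a fixed subset of $\lceil\rho k\rceil$ of its members avoids $R$ except with probability $k^2/n$, and then $X$ is infeasible. So the algorithm finds a feasible set of value at least $\rho k$ with probability at most $(k^2+1)/n<1/2$.

To achieve $(\rho,\sigma)$ it must therefore have $c(R)>B/\sigma$. Since $c(R)=(r+1)/\psi$ and $B\ge\rho k/(2\alpha)\ge\rho\Delta/(8\alpha)$, the stated bound follows. □
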